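# A Least Favorable Law for Testing the Equality of Large Kendall's Tau Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo test of Zhou, Han, Zhang and Liu compares two large Kendall's tau matrices without estimating variances, but its calibration depends on the generator of a meta-elliptical model. We ask for the best calibration that works for all distributions with sparse Kendall's tau matrices. The answer is the null law of Wilcoxon's signed-rank statistic. We prove that this law dominates, in convex order, Kendall's statistic of any independent observations whose pairwise comparisons are fair. We deduce that it approximately dominates all but a few entries in each row of a sparse Kendall's tau matrix, although it need not dominate a given entry. The resulting test is valid and attains the exact minimax constant whenever $\log d=o(n)$. The optimal universal pseudo variance is $4/3$, and under stronger sparsity it needs no upper bound on the dimension.

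## 1. Introduction

Consider independent samples $\boldsymbol X_1,\dots,\boldsymbol X_{n_1}$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_{n_2}$ from two distributions on $\mathbb R^d$. For $a=1,2$, write $\mathbf U_a=(\tau_{a,ij})$ and $(\widehat\tau_{a,ij})$ for the population and sample Kendall's tau matrices. With $n=\max\{n_1,n_2\}$ and $n,d\to\infty$, the problem is to test
$$\mathbf H_0:\mathbf U_1=\mathbf U_2\qquad\text{against}\qquad \mathbf H_1:\mathbf U_1\ne\mathbf U_2. \tag{1.1}$$

Zhou, Han, Zhang and Liu (2019), hereafter ZHZL, use the largest standardized difference of entries. Two of their tests estimate the variance of each entry. The third, the *pseudo test*, replaces every variance by $\sigma^2_{\rm ps}/n_a$, its asymptotic value at $\tau=0$. It controls size best in their simulations. They justify it for meta-elliptical laws, assuming sparsity, nondegeneracy, a condition on covariances between entries, and $\log d=O(n^{1/3-\epsilon})$. The constant $\sigma^2_{\rm ps}$ is $4/9$ for Gaussian copulas but changes with the generator (Dengler, 2010), which must therefore be known.

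This raises a question. *If nothing is known except that the Kendall's tau matrices are sparse, what is the least favorable law of their sample entries?*

The classical universal bounds concern one entry. Its variance is at most $2(1-\tau^2)/n$ (Daniels and Kendall, 1947), and its tails are sub-Gaussian with variance proxy $1/\lfloor n/2\rfloor$ (Hoeffding, 1963). Even at $\tau=0$, such a bound cannot lower the constant $2$ below $4(\sqrt2-1)\approx1.657$ (Section 4). We show that the constant for a sparse matrix is nevertheless $4/3$. The least favorable law is that of
$$W_n=\binom n2^{-1}\sum_{k=1}^{n-1}k\,\eta_k,\qquad \operatorname{Var}(W_n)=\frac{2(2n-1)}{3n(n-1)}\sim\frac4{3n}, \tag{1.2}$$
where the $\eta_k$ are independent fair signs. This is Wilcoxon's signed-rank statistic for $n-1$ observations, centered and scaled.

The paper makes four contributions. First, we prove a sharp finite-sample comparison between Kendall's and Wilcoxon's statistics. Second, we transfer it to most entries of a Kendall's tau matrix, for an arbitrary distribution. Third, we obtain model-free tests of (1.1) and identify the exact minimax separation. Finally, we find the sparsity exponent, $47/81$, at which control of the expected number of false rejections breaks down.

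### 1.1. More Related Works

Han, Chen and Liu (2017) study maxima of rank correlations under independence. Jurczak (2014) finds a sharp threshold constant for Kendall's tau with Gaussian data and uses Hoeffding's bound for elliptical data. Under general dependence, Chen (2018) and Bastian, Dette and Heiny (2024) calibrate maxima by Gaussian approximation and the bootstrap. Wu, Yang, Zhou and Guo (2026) prove moderate deviation theorems for maxima of nondegenerate studentized U-statistics, in a range corresponding to $\log d=o(n^{1/3})$. Those methods estimate the law of the maximum, whereas we find its worst case.

For Kendall's statistic with non-identically distributed observations, Stepanov (2026) considers consistency. Romano and Tirlea (2024) studentize the related trend test of Mann (1945). Comparisons with sums of random signs are classical under symmetry (Efron, 1969; Dufour and Hallin, 1993). Our comparison assumes no symmetry. We know of no earlier version of Theorems 2.1 and 2.3.

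### 1.2. Notation

We set $\operatorname{sign}(0)=0$ and allow ties. Kendall's kernel is $h_{ij}(\boldsymbol x,\boldsymbol x')=\operatorname{sign}(x_i'-x_i)\operatorname{sign}(x_j'-x_j)$. A prime on a random object denotes an independent copy. For a symmetric kernel $h$, put $S_n(h)=\binom n2^{-1}\sum_{k<\ell}h(\boldsymbol X_k,\boldsymbol X_\ell)$. Thus $\widehat\tau_{ij}=S_n(h_{ij})$ and $\tau_{ij}=\mathbb Eh_{ij}$, where the index $a$ is dropped for a single sample.

We write $A\le_{\rm cx}B$ if $\mathbb Ef(A)\le\mathbb Ef(B)$ for every convex $f$. The principal submatrix of $\mathbf U$ indexed by $J$ is $\mathbf U_J$, and $\|\cdot\|_{\max}$ is the entrywise maximum norm. The constants $c,C>0$ may change between lines. Finally,
$$N=\binom d2,\qquad \nu=\frac1{n_1}+\frac1{n_2},\qquad r_n=\Big(\frac{16}3\,\nu\log d\Big)^{1/2}.$$

### 1.3. Paper Organization

Section 2 states the comparison theorems, and Section 3 applies them to testing. Section 4 gives examples that mark their limits, and Section 5 concludes. Appendix A proves the comparison theorems. Supplement A proves the remaining results, using tools collected in Supplement B.

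## 2. A General Comparison with the Signed-Rank Law

### 2.1. Independent Observations

For real $z_1,\dots,z_n$, let $K(z_1,\dots,z_n)=\sum_{k<\ell}\operatorname{sign}(z_\ell-z_k)$.

**Theorem 2.1.** Let $Z_1,\dots,Z_n$ be independent, with $\mathbb E\operatorname{sign}(Z_\ell-Z_k)=0$ for all $k<\ell$. Then for every convex $f$,
$$\mathbb Ef\{K(Z_1,\dots,Z_n)\}\le\mathbb Ef\Big(\sum_{k=1}^{n-1}k\eta_k\Big). \tag{2.1}$$
If only $\mathbb E\operatorname{sign}(Z_\ell-Z_k)\le0$ for $k<\ell$, then (2.1) holds for nondecreasing convex $f$. Equality holds for every $f$ when $Z_k=k\eta_k$.

**Remark 2.2.** Under the one-sided hypothesis, (2.1) gives
$$\mathbb P(K\ge t)\le\exp\Big\{-\frac{3t^2}{n(n-1)(2n-1)}\Big\},\qquad t>0.$$
This calibrates the Mann–Kendall trend test for independent observations, at every $n$ and under arbitrary heterogeneity.

### 2.2. Entries of a Kendall's tau Matrix

Fix an integer $L\ge2$. Call $(i,j)$ *$L$-regular* if there is a symmetric kernel $g$ with $|g|\le1$ such that
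$$\mathbb E|h_{ij}-g|\le 5/L\qquad\text{and}\qquad S_n(g)\le_{\rm cx}W_n\ \text{ for every }n\ge2. \tag{2.2}$$

**Theorem 2.3.** Let $\boldsymbol X$ be any random vector in $\mathbb R^d$, with Kendall's tau matrix $\mathbf U$. For each $i$, let $J_i$ be the set of $j\ne i$ for which $(i,j)$ is not $L$-regular. If $J_i$ is nonempty, then
$$|J_i|\le L^{16}\lambda_{\max}(\mathbf U_{J_i})\le L^{16}\lambda_{\max}(\mathbf U).$$

The exceptional set does not depend on $n$. The proof in Appendix A has three steps.

**Step (i) (Sketch).** Divide the range of $X_i$ into $L$ bins. By Bessel's inequality, for most $j$ the comparison of $X_j$ between any two bins is nearly fair.

**Step (ii) (Sketch).** Modify $X_j$ with probability $1/L$ so that these comparisons become exactly fair.

**Step (iii) (Sketch).** Condition on the bins and apply Theorem 2.1.

The bound $W_n$ can be attained by all entries at once. Let $P^*$ be the law of
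$$\boldsymbol X=R\,(\varepsilon_1,\dots,\varepsilon_d),$$
where $R$ is uniform on $(0,1)$, the $\varepsilon_i$ are fair signs, and all are independent. Each comparison is decided by the observation with the larger radius. After sorting the sample by radius,
$$\widehat\tau_{ij}=\binom n2^{-1}\sum_{k=1}^n(k-1)\varepsilon_{ki}\varepsilon_{kj}. \tag{2.3}$$
Hence $\mathbf U=\mathbf I_d$, and the $\widehat\tau_{ij}$, $i<j$, are pairwise independent copies of $W_n$.

## 3. Applications to Testing Large Kendall's tau Matrices

### 3.1. Two Testing Procedures

Let $W=W_{n_1}-W'_{n_2}$, with independent terms. For $0<\alpha<1$, define
$$t^{\rm W}_\alpha=\min\{t\ge0:N\,\mathbb P(|W|>t)\le\alpha\},$$
$$t^{\rm ps}_\alpha=\Big[\tfrac43\nu\{4\log d-\log\log d-\log(8\pi\alpha^2)\}\Big]^{1/2}.$$
The tests $\mathrm T^{\rm W}_\alpha$ and $\mathrm T^{\rm ps}_\alpha$ reject when $\max_{i<j}|\widehat\tau_{1,ij}-\widehat\tau_{2,ij}|$ exceeds the corresponding value. The second is the pseudo test of ZHZL with $\sigma^2_{\rm ps}=4/3$ and with $\alpha$ in place of $-\log(1-\alpha)$.

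Put
$$\Delta_{ij}=(\widehat\tau_{1,ij}-\tau_{1,ij})-(\widehat\tau_{2,ij}-\tau_{2,ij}),\qquad \mathcal E(t)=\sum_{i<j}\mathbb P(|\Delta_{ij}|>t).$$
Under $\mathbf H_0$, $\mathcal E(t)$ is the expected number of falsely rejected entries, so it bounds the size. In general it bounds the probability that simultaneous intervals of half-width $t$ fail to cover.

### 3.2. Theoretical Properties

Throughout, $n,d\to\infty$ and $n_1\asymp n_2$. We use two assumptions.

> **(B1)** $\lambda_{\max}(\mathbf U_a)\le d^\gamma$ for $a=1,2$, where $0<\gamma<47/81$ is fixed.
>
> **(B2)** $\log d=o(n)$.

Assumption (B1) holds if each row has at most $d^\gamma$ nonzero entries. The suprema below run over all pairs of laws satisfying (B1).

**Theorem 3.1 (Least favorable law).** Under (B2), $t^{\rm W}_\alpha/r_n\to1$ and
$$\sup\mathcal E(t^{\rm W}_\alpha)\to\alpha.$$
If both samples come from $P^*$, then $\mathcal E(t^{\rm W}_\alpha)\to\alpha$ and $\mathbb P(\mathrm T^{\rm W}_\alpha=1)\to1-e^{-\alpha}$.

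**Theorem 3.2 (Universal pseudo variance).**

1. Under (B2), $\limsup\,\sup\mathcal E(t^{\rm ps}_\alpha)\le\alpha$.
2. If $\gamma<1/3$, the same holds without (B2).
3. Under (B2), replacing $4/3$ by any smaller positive constant makes the rejection probability under $(P^*,P^*)$ tend to one.

To first order, one may also allow arbitrarily many small entries.

**Proposition 3.3.** Assume (B2). Suppose that $\mathbf U_a=\mathbf S_a+\mathbf E_a$, where $\mathbf S_a$ is symmetric, $\lambda_{\max}(\mathbf S_a)\le d^\gamma$ for a fixed $\gamma<47/81$, and $\|\mathbf E_a\|_{\max}\to0$. Then $\mathcal E(\beta r_n)\to0$ for every $\beta>1$.

This covers the sparsity assumption (A1) of ZHZL when their exceptional set $\Gamma$ has at most $d^{\gamma'}$ elements for some $\gamma'<47/81$. Indeed, let $\mathbf S_a$ keep the entries at or above their threshold in absolute value. Splitting it into blocks according to $\Gamma$ gives $\lambda_{\max}(\mathbf S_a)\le|\Gamma|+d^{1/2+o(1)}$.

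For power, let $\mathbb A(\beta)$ be the set of pairs of laws with $\max_{i<j}|\tau_{1,ij}-\tau_{2,ij}|\ge\beta r_n$.

**Theorem 3.4 (Exact minimax separation).** Assume (B2).

1. If $\beta>1$, the power of both tests tends to one uniformly over $\mathbb A(\beta)$.
2. If $0<\beta<1$, consider any tests with rejection probability at most $\alpha+o(1)$ under $(P^*,P^*)$. Their infimum power over $\mathbb A(\beta)$ is at most $\alpha+o(1)$, even when $\lambda_{\max}(\mathbf U_a)\le2$ is imposed.

Thus neither studentization nor resampling can improve the worst-case separation $r_n$. In the normalization of ZHZL's class $\mathbb V(C)$, with $\sigma_{\rm ps}^2=4/3$, the boundary is $C=2$. Their power theorem uses $C=4$, and their lower bound has an unspecified constant.

### 3.3. Exponentially Large Dimension

When $\log d$ is of order $n$, the whole signed-rank law matters. Its rate function (Klotz, 1965) is
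$$I_*(t)=\sup_\theta\{\theta t-\psi(\theta)\},\qquad \psi(\theta)=\int_0^1\log\cosh(2\theta u)\,du.$$
On $[0,1]$ it increases continuously and strictly from $0$ to $\log2$.

**Theorem 3.5.** Consider one sample, with $\log d/n\to\kappa\in(0,\frac12\log2)$, and let $w=I_*^{-1}(2\kappa)$. For every $\epsilon>0$,
$$\mathbb P\Big(\max_{i<j}|\widehat\tau_{ij}|>w+\epsilon\Big)\to0$$
uniformly over all laws with diagonal $\mathbf U$. Under $P^*$, the maximum converges in probability to $w$.

## 4. Examples

The exceptions in Theorem 2.3 cannot be removed. Let $Z$ be uniform on $(0,1)$. Put $Z^{(p)}=p-Z$ if $Z\le p$, and $Z^{(p)}=Z$ otherwise. Two copies of $(Z,Z^{(p)})$ are discordant exactly when both have $Z\le p$. Therefore
$$\tau=1-2p^2,\qquad n\operatorname{Var}(\widehat\tau)\to16p^3(1-p). \tag{4.1}$$
For $p=2^{-1/2}$, we get $\tau=0$ and the limit $4(\sqrt2-1)>4/3$. For $p=3/4$, the limit is $27/16$.

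Nor can the sparsity assumption be removed.

**Proposition 4.1.** Assume (B2). In each case below there are laws, common to both samples and satisfying $\lambda_{\max}(\mathbf U)\le d^\gamma$, with the stated property.

1. For $47/81<\gamma\le1$, both $\mathcal E(t^{\rm W}_\alpha)$ and $\mathcal E(t^{\rm ps}_\alpha)$ tend to infinity.
2. For $\gamma=56/57$, both tests reject with probability tending to one.

## 5. Summary and Discussion

Sparsity of a Kendall's tau matrix restricts the sampling laws of its entries, and the signed-rank law is the extreme case. The resulting tests need no ellipticity, continuity, nondegeneracy or condition on covariances between entries.

Their optimality is a worst-case statement. For a Gaussian copula, $4/3$ is three times the true constant at $\tau=0$, so variance estimation remains useful. We have not optimized the exponent $16$ in Theorem 2.3, and the guarantees in Section 3 are asymptotic.

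Two gaps remain. The worst-case limiting size of $\mathrm T^{\rm W}_\alpha$ is located only in $[1-e^{-\alpha},\alpha]$. Also, $47/81$ is the exact exponent for the expected number of false rejections, but for size we only place the critical exponent in $[47/81,56/57]$.

## Appendix A. Proofs of the Main Theorems

### A.1. Proof of Theorem 2.1

First remove ties. Attach independent uniform variables $\omega_k$ and order the pairs $(Z_k,\omega_k)$ lexicographically. Given the $Z_k$, each new comparison sign has mean equal to the old one. The hypotheses are preserved, and by Jensen's inequality it suffices to treat the new ordering. The argument uses only order, so we keep the notation $Z_k$.

Put $m=n-1$, $K_m=K(Z_1,\dots,Z_m)$ and $K_n=K(Z_1,\dots,Z_n)$. We prove
$$\mathbb Ef(K_n)\le\tfrac12\mathbb E\{f(K_m+m)+f(K_m-m)\}. \tag{A.1}$$
The function $t\mapsto\{f(t+m)+f(t-m)\}/2$ is convex, and is nondecreasing if $f$ is. So (2.1) follows from (A.1) by induction.

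Let $\rho$ count the $k\le m$ with $Z_k<Z_n$, and put $\varphi(r)=f(K_m+2r-m)$. Then $f(K_n)=\varphi(\rho)$, and
$$\varphi(\rho)-\frac{\varphi(0)+\varphi(m)}2=\frac12\sum_{r=1}^m\{\varphi(r)-\varphi(r-1)\}\big(\mathbb 1\{r\le\rho\}-\mathbb 1\{r>\rho\}\big).$$
Let $\rho_k$ be the rank of $Z_k$ among $Z_1,\dots,Z_m$. Since $\rho_k\le\rho$ exactly when $Z_k<Z_n$, the right side equals
$$\sum_{k=1}^mH_k\operatorname{sign}(Z_n-Z_k), \tag{A.2}$$
where
$$H_k=\tfrac12\{f(T_k+1)-f(T_k-1)\},\qquad T_k=K_m+2\rho_k-m-1.$$

Now $2\rho_k-m-1=\sum_{\ell\le m,\,\ell\ne k}\operatorname{sign}(Z_k-Z_\ell)$. The terms with $\ell>k$ cancel the corresponding terms of $K_m$. If $K^{(k)}$ denotes $K_m$ computed without $Z_k$, then
$$T_k=K^{(k)}+2\sum_{\ell<k}\operatorname{sign}(Z_k-Z_\ell).$$
Thus $T_k$ is nondecreasing in $Z_k$. By convexity of $f$, so is $H_k$.

By independence, $u(z)=\mathbb E(H_k\mid Z_k=z)$ is nondecreasing. The function $v(z)=\mathbb E\operatorname{sign}(Z_n-z)$ is nonincreasing. Since $H_k$ does not involve $Z_n$, Chebyshev's association inequality gives
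$$\mathbb E\{H_k\operatorname{sign}(Z_n-Z_k)\}=\mathbb E\{u(Z_k)v(Z_k)\}\le\mathbb EH_k\cdot\mathbb E\operatorname{sign}(Z_n-Z_k).$$
The last product is zero under the first hypothesis. Under the second it is nonpositive, because $H_k\ge0$ for nondecreasing $f$. Taking expectations in (A.2) proves (A.1).

Finally, if $Z_k=k\eta_k$, then $K=\sum_\ell(\ell-1)\eta_\ell$, which gives equality. $\square$

### A.2. Proof of Theorem 2.3

**Step (i).** Let $F$ be the distribution function of $X_i$, and let $\omega$ be an independent uniform variable. The variable
$$\xi=F(X_i-)+\omega\{F(X_i)-F(X_i-)\}$$
is uniform on $(0,1)$, and almost surely
$$\mathbb E\{\operatorname{sign}(\xi'-\xi)\mid\boldsymbol X,\boldsymbol X'\}=\operatorname{sign}(X_i'-X_i). \tag{A.3}$$
Put $G=\lceil L\xi\rceil$, $s_j=\operatorname{sign}(X_j'-X_j)$ and $b^j_{pq}=\mathbb E(s_j\mid G=p,G'=q)$.

The Gram matrix of $(s_j)_{j\in J}$ is $\mathbf U_J$. Hence
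$$\sum_{j\in J}(\mathbb Es_j\phi)^2\le\lambda_{\max}(\mathbf U_J)\,\mathbb E\phi^2$$
for every square-integrable $\phi$. Taking $\phi=L^2\mathbb 1\{G=p,G'=q\}$ and summing over $p<q$ gives
$$\sum_{j\in J}\sum_{p<q}(b^j_{pq})^2\le L^4\lambda_{\max}(\mathbf U_J).$$
With $J=J_i$, the theorem follows once we show that $(i,j)$ is $L$-regular whenever $\max_{p<q}|b^j_{pq}|\le L^{-6}$. Fix such a $j$.

**Step (ii).** We correct one pair of bins at a time, in the spirit of the constructions of McGarvey (1953) and Moon and Moser (1967). Put $m=\binom L2$. For $p<q$, set
$$c_{pq}=-2m^2(L-1)^2b^j_{pq}\in[-1,1].$$
Number the pairs $p<q$ from $1$ to $m$. Define a law $Q_r$ for each bin $r$ as follows. Choose a pair $(p,q)$ uniformly, let $e$ be its number, and output
$$10e+\begin{cases}2\eta,&r=p,\\ 2\eta+\zeta,&r=q,\\ 0,&\text{otherwise}.\end{cases}$$
Here $\eta$ is a fair sign and $\zeta$ is an independent sign with mean $c_{pq}$.

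Take independent $Z\sim Q_p$ and $Z^*\sim Q_q$, with $p<q$, and consider $\mathbb E\operatorname{sign}(Z^*-Z)$. The cases where they choose different pairs cancel by symmetry. If they choose the same pair, other than $(p,q)$, one offset is zero and the other is zero or has a fair sign. These cases also contribute zero. If both choose $(p,q)$, the conditional mean is $c_{pq}/2$. Thus
$$\mathbb E\operatorname{sign}(Z^*-Z)=\frac{c_{pq}}{2m^2}.$$

Using an independent coin, let $V=\arctan X_j$ with probability $1-1/L$, and otherwise draw $V$ from $Q_G$. Every draw from a $Q_r$ exceeds $\pi/2$, so the two mixed cases cancel in a comparison. For $p<q$,
$$\mathbb E\{\operatorname{sign}(V'-V)\mid G=p,G'=q\}=\Big(1-\frac1L\Big)^2b^j_{pq}+\frac{c_{pq}}{2m^2L^2}=0. \tag{A.4}$$
By symmetry, the conditional mean also vanishes for $p\ge q$.

**Step (iii).** Define
$$g(\boldsymbol X,\boldsymbol X')=\mathbb E\{\operatorname{sign}(G'-G)\operatorname{sign}(V'-V)\mid\boldsymbol X,\boldsymbol X'\}.$$
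Compare the product inside the expectation with $\operatorname{sign}(\xi'-\xi)s_j$. They differ by at most $1$ when $G=G'$, an event of probability $1/L$. Otherwise they agree unless $V$ or $V'$ was drawn from a $Q_r$. That event has probability at most $2/L$, and on it they differ by at most $2$. By (A.3), $\mathbb E|h_{ij}-g|\le5/L$.

Apply the construction independently to each observation. Given $G_1,\dots,G_n$, the $V_k$ are independent, and by (A.4) they satisfy the hypothesis of Theorem 2.1 in any order. List them by increasing $G_k$ twice, breaking ties first by increasing index and then by decreasing index. The average of the two values of $K$ is
$$\widetilde K=\sum_{k<\ell}\operatorname{sign}(G_\ell-G_k)\operatorname{sign}(V_\ell-V_k).$$
Theorem 2.1 and convexity give $\binom n2^{-1}\widetilde K\le_{\rm cx}W_n$. The conditional mean of the left side given $\boldsymbol X_1,\dots,\boldsymbol X_n$ is $S_n(g)$. Jensen's inequality now yields (2.2). $\square$

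## Supplement A. Proofs of the Other Results

Write $\sigma_W^2=\operatorname{Var}(W)=\frac43\nu\{1+O(1/n)\}$. We often use the following consequence of Chebyshev's inequality. If pairwise independent events have probabilities whose sum tends to infinity, then at least one occurs with probability tending to one.

For an $L$-regular pair, (2.2) forces $\mathbb Eg=0$. Hence
$$\widehat\tau_{ij}-\tau_{ij}=A+B,\qquad A=S_n(g)\le_{\rm cx}W_n,\qquad B=S_n(b)-\mathbb Eb,$$
where $b=h_{ij}-g$. Since $|b|\le2$ and $\mathbb Eb^2\le10/L$, we have $\log\mathbb Ee^{\pm u(b-\mathbb Eb)}\le5u^2e^{2u}/L$ for $u>0$. With $m=\lfloor n/2\rfloor$, Lemma B.1 gives
$$\mathbb P(|B|>x)\le2\exp\{-mux+5mu^2e^{2u}/L\},\qquad u,x>0. \tag{S.1}$$

In the two-sample problem, call a pair $i<j$ *good* if it is $L$-regular for both laws, and *bad* otherwise. For a good pair,
$$\Delta_{ij}=D+B_1-B_2,\qquad D=A_1-A_2,\qquad \pm D\le_{\rm cx}W. \tag{S.2}$$
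The last relation uses independence of the samples and symmetry of $W_n$. Under (B1), there are at most $2d^{1+\gamma}L^{16}$ bad pairs.

### Proof of Theorem 3.1

**The critical value.** By Lemma B.5(b), for fixed $\beta>0$,
$$N\,\mathbb P(|W|>\beta r_n)=d^{2-2\beta^2+o(1)}. \tag{S.3}$$
Hence $t:=t^{\rm W}_\alpha\sim r_n$. By definition,
$$N\,\mathbb P(|W|>t)\le\alpha\le N\,\mathbb P(|W|\ge t).$$
The same lemma shows that both outer terms tend to $\alpha$.

**Bad pairs.** Choose $\delta>0$ with $1+\gamma+16\delta<128/81$, and put $L=\lceil d^\delta\rceil$. Lemma B.2 gives $\operatorname{Var}(\Delta_{ij})\le\{27/16+o(1)\}\nu$ for every pair. By Lemma B.5(a),
$$\mathbb P(|\Delta_{ij}|>t)\le d^{-128/81+o(1)}. \tag{S.4}$$
So the bad pairs contribute $o(1)$ to $\mathcal E(t)$.

**Remainders.** Fix $\epsilon>0$. In (S.1), take
$$x=\epsilon(n\log d)^{-1/2},\qquad u=M(\log d)^{3/2}n^{-1/2}.$$
For a sufficiently large fixed $M$, we have $mux\ge3\log d$ in both samples. By (B2), $u=o(\log d)$, so $mu^2e^{2u}/L\le d^{-\delta+o(1)}$. Thus $\mathbb P(|B_a|>x)=O(d^{-3})$.

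**Good pairs.** Put $s=t-2x\sim r_n$, and let $I_D$ be as in Lemma B.5. The convex ordering in (S.2) gives $\operatorname{Var}(D)\le\sigma_W^2$ and $I_{\pm D}\ge I_W$.

If $\operatorname{Var}(D)<\sigma_W^2/2$, Lemma B.5(a) gives $\mathbb P(|D|>s)\le d^{-4+o(1)}$. Otherwise Lemma B.5(b) applies to $\pm D$ and to $W$. Both the prefactors and the exponential factors are ordered, so
$$\mathbb P(|D|>s)\le\{1+o(1)\}\,\mathbb P(|W|>s).$$
The lemma also gives $I_W(t)-I_W(s)\le Cxnr_n\le C\epsilon$. Therefore, in both cases,
$$\mathbb P(|\Delta_{ij}|>t)\le\{e^{C\epsilon}+o(1)\}\,\alpha/N,$$
uniformly over good pairs and laws. Summing and letting $\epsilon\downarrow0$ proves $\limsup\,\sup\mathcal E(t)\le\alpha$.

**Attainment.** Under $(P^*,P^*)$, each $\Delta_{ij}$ has the law of $W$, so $\mathcal E(t)\to\alpha$. By (2.3), the $\Delta_{ij}$ are pairwise independent. Each is also independent of the whole family indexed by pairs disjoint from $\{i,j\}$. Lemma B.4 applies with error at most $4Nd(\alpha/N)^2\to0$, and gives the rejection probability $1-e^{-\alpha}+o(1)$. $\square$

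### Proof of Theorem 3.2

Put $t=t^{\rm ps}_\alpha$.

**Part 1.** Since $\log\cosh z\le z^2/2$, we have $I_W(t)\ge t^2/(2\sigma_W^2)$. Under (B2),
$$t^2/\sigma_W^2=4\log d-\log\log d-\log(8\pi\alpha^2)+o(1).$$
Lemma B.5(b) gives $N\,\mathbb P(|W|>t)\le\alpha+o(1)$. For each $\alpha'\in(\alpha,1)$, therefore, $t\ge t^{\rm W}_{\alpha'}$ eventually. Apply Theorem 3.1 and let $\alpha'\downarrow\alpha$.

**Part 2.** By part 1 and a subsequence argument, we may assume $\log d\ge cn$. Since $\mathcal E(t)=0$ for $t>4$, we may also assume $\log d\asymp n$ and $t\asymp1$. Take $L=\lceil d^\delta\rceil$ with $\gamma+16\delta<1/3$.

Lemma B.1 and Hoeffding's lemma give $\log\mathbb Ee^{\theta\Delta_{ij}}\le\{1+o(1)\}\nu\theta^2$. Hence $\mathbb P(|\Delta_{ij}|>t)\le d^{-4/3+o(1)}$, and the bad pairs contribute $o(1)$.

For good pairs, take $\theta=t/\sigma_W^2\asymp n$. In $\theta W$, a positive fraction of the signs have coefficients bounded away from zero in absolute value. The function $z^2/2-\log\cosh z$ is positive and increasing for $z>0$. Therefore
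$$\log\mathbb Ee^{\theta W}\le\theta^2\sigma_W^2/2-cn.$$
Also $t^2/(2\sigma_W^2)=2\log d+o(n)$. By (S.2), for a sufficiently small fixed $x>0$,
$$\mathbb P(|D|>t-2x)\le2\exp\{-2\log d-cn+2\theta x+o(n)\}=o(d^{-2}).$$
Taking $u$ fixed and large in (S.1) gives $\mathbb P(|B_a|>x)=o(d^{-2})$. Thus $\mathcal E(t)\to0$ along the subsequence.

**Part 3.** The modified critical value is eventually below $\beta r_n$ for some $\beta<1$. Use (S.3) and the pairwise independence in (2.3). $\square$

### Proof of Proposition 3.3

Keep $L$ fixed. For either law, Theorem 2.3 gives
$$|J_i|\le L^{16}\big(d^\gamma+|J_i|\,\|\mathbf E_a\|_{\max}\big).$$
Eventually $|J_i|\le2L^{16}d^\gamma$, so the bad pairs contribute $o(1)$ by (S.4).

Choose $\epsilon>0$ with $\beta-2\epsilon>1$. For good pairs, (S.2) and Chernoff's bound give
$$\mathbb P\{|D|>(\beta-2\epsilon)r_n\}\le d^{-2(\beta-2\epsilon)^2+o(1)}=o(d^{-2}).$$
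In (S.1), take $x=\epsilon r_n$ and $u=Lx/20\to0$. Eventually
$$\mathbb P(|B_a|>x)\le2e^{-mLx^2/40}\le2d^{-cL\epsilon^2}.$$
This is $o(d^{-2})$ when $L$ is sufficiently large. $\square$

### Proof of Theorem 3.4

**Part 1.** Both critical values are asymptotic to $r_n$, and $\operatorname{Var}(\Delta_{ij})=O(1/n)=o(r_n^2)$ uniformly. Apply Chebyshev's inequality to an entry with the largest population difference.

**Part 2.** We use the truncated second moment method (Ingster and Suslina, 2003). Let $P^{ij}_\theta$ have density $1+\theta R\varepsilon_i\varepsilon_j$ with respect to $P^*$. Under this law,
$$\tau_{ij}=\theta\,\mathbb E\max(R,R')=2\theta/3,$$
and all other entries above the diagonal vanish. Put
$$\theta_1=\frac{3\beta r_n}{2n_1\nu},\qquad\theta_2=-\frac{3\beta r_n}{2n_2\nu}.$$
Both tend to zero. The pair $(P^{ij}_{\theta_1},P^{ij}_{\theta_2})$ belongs to $\mathbb A(\beta)$ and has $\lambda_{\max}(\mathbf U_a)\le2$. Moreover, $n_1\theta_1^2+n_2\theta_2^2=12\beta^2\log d$.

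Let $\mathcal L_{ij}$ be the likelihood ratio of the two samples against $(P^*,P^*)$, and take expectations under the latter. Choose $p\in(1,2]$ with $p\beta^2<1$. Since
$$\mathbb E(1+\theta R\eta)^p=1+p(p-1)\theta^2/6+O(\theta^4),$$
we obtain
$$e_d:=N^{1-p}\,\mathbb E\mathcal L_{ij}^p=d^{2(p-1)(p\beta^2-1)+o(1)}\to0.$$
For $\widetilde{\mathcal L}_{ij}=\mathcal L_{ij}\mathbb 1\{\mathcal L_{ij}\le N\}$, it follows that
$$\mathbb E(\mathcal L_{ij}-\widetilde{\mathcal L}_{ij})\le e_d,\qquad N^{-1}\mathbb E\widetilde{\mathcal L}_{ij}^2\le e_d.$$
Given all radii, the $\mathcal L_{ij}$ are pairwise independent with mean one. Centering the truncated variables conditionally on the radii therefore gives
$$\mathbb E\Big|N^{-1}\sum_{i<j}\mathcal L_{ij}-1\Big|\le2e_d+e_d^{1/2}\to0.$$
So the average power over these $N$ alternatives is at most $\alpha+o(1)$. $\square$

### Proof of Theorem 3.5

Take $L=n$ and $w<t<1$. Since $\lambda_{\max}(\mathbf U)\le1$, at most $dn^{16}$ pairs fail to be regular. Each $h_{ij}$, $i\ne j$, is centered and lies in $[-1,1]$. Hence
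$$\mathbb Ee^{uh_{ij}}\le\cosh u\le e^{\psi(u)},$$
where the second step is Jensen's inequality. Lemma B.1 gives $\mathbb P(|\widehat\tau_{ij}|>t)\le2e^{-\lfloor n/2\rfloor I_*(t)}$. Since $I_*(t)>2\kappa$, the irregular pairs contribute $o(1)$.

By Riemann summation, $n^{-1}\log\mathbb Ee^{n\theta W_n}\to\psi(\theta)$. For regular pairs, Chernoff's bound gives
$$\mathbb P(|A|>t)\le e^{-nI_*(t)+o(n)}=o(d^{-2}).$$
For any fixed $x>0$, a large fixed $u$ in (S.1) gives $\mathbb P(|B|>x)=o(d^{-2})$. Letting $t\downarrow w$ and $x\downarrow0$ proves the upper bound.

Since $\psi$ is finite and differentiable, the Gärtner–Ellis theorem gives $\mathbb P(W_n>t)=e^{-nI_*(t)+o(n)}$ for $0<t<1$. Thus $N\,\mathbb P(W_n>t)\to\infty$ for $0<t<w$. Pairwise independence under $P^*$ proves the lower bound. $\square$

### Proof of Proposition 4.1

In both constructions, the coordinates form as many independent blocks of equal size as possible. Leftover coordinates are independent uniform variables. Thus $\lambda_{\max}(\mathbf U)$ is at most the block size.

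**Part 1.** In each block, draw one pair $(Z,Z^{(3/4)})$ and repeat each of its two coordinates $\lfloor d^\gamma/2\rfloor$ times. By (4.1), $d^{1+\gamma+o(1)}$ pairs have $\operatorname{Var}(\Delta_{ij})\sim27\nu/16$. By Lemma B.5(b), each exceeds either critical value with probability $d^{-128/81+o(1)}$. The sum diverges.

**Part 2.** Use blocks of size $\lfloor d^{56/57}\rfloor$, each with its own uniform radius $R$. Within a block, put $X_j=R$ if $R\le1/4$, and $X_j=R\varepsilon_j$ otherwise. Let $M_a$ count the block's radii that are at most $1/4$ in sample $a$. After sorting by radius,
$$\widehat\tau_{a,ij}=\binom{n_a}2^{-1}\Big\{\binom{M_a}2+\sum_{k>M_a}(k-1)\varepsilon_{ki}\varepsilon_{kj}\Big\}.$$
Write $\Delta_{ij}=D_0+H_{ij}$, where $D_0$ is the difference of the first terms. It is a difference of U-statistics with kernel $\mathbb 1\{R,R'\le1/4\}$, so it is centered with variance asymptotic to $3\nu/64$.

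With probability tending to one, $|M_a/n_a-1/4|\le(\log d/n_a)^{1/2}$ in all blocks. Given such radii, the $H_{ij}$ in a block are pairwise independent sums of weighted fair signs. Their variance is asymptotic to $\frac43(1-\frac1{64})\nu=\frac{21}{16}\nu$.

Fix a small $\epsilon>0$. There are $d^{1/57+o(1)}$ independent blocks. By Lemma B.5(b), with probability tending to one some block has
$$D_0>(1-\epsilon)\big(2\cdot\tfrac1{57}\cdot\tfrac3{64}\,\nu\log d\big)^{1/2}.$$
Condition on all radii and take the first such block. It contains $d^{112/57+o(1)}$ pairs. By the same lemma, with probability tending to one some pair has
$$H_{ij}>(1-\epsilon)\big(2\cdot\tfrac{112}{57}\cdot\tfrac{21}{16}\,\nu\log d\big)^{1/2}.$$
The two lower bounds sum to $(1-\epsilon)(513/512)^{1/2}r_n$. For small $\epsilon$, this eventually exceeds both critical values. $\square$

## Supplement B. Technical Lemmas

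The first four lemmas are known results.

**Lemma B.1** (Hoeffding, 1963). For a bounded symmetric kernel $h$ and $m=\lfloor n/2\rfloor$, one has $\mathbb Ee^{\theta S_n(h)}\le(\mathbb Ee^{\theta h/m})^m$ for all real $\theta$.

**Lemma B.2** (Ahlswede and Katona, 1978, in limiting form). If a symmetric kernel $w$ takes values in $[0,1]$ and has mean $e$, then
$$\mathbb E\{w(\boldsymbol X_1,\boldsymbol X_2)w(\boldsymbol X_1,\boldsymbol X_3)\}\le\max\{e^{3/2},\,(1-e)^{3/2}+2e-1\}.$$

In particular, $\operatorname{Var}\{\mathbb E(w\mid\boldsymbol X_1)\}\le\max_{0\le e\le1}(e^{3/2}-e^2)=27/256$. Taking $w=(1+h)/2$ in the variance formula for U-statistics gives, for $|h|\le1$,
$$\operatorname{Var}S_n(h)\le\frac{27}{16n}+\frac2{n(n-1)}.$$

**Lemma B.3** (Féray, Méliot and Nikeghbali, 2016, Chapter 9). Let random variables $Y_v$, with $|Y_v|\le M$, be indexed by the $q$ vertices of a graph of maximal degree $\delta$. Suppose that subfamilies indexed by disjoint sets with no edge between them are independent. Then the cumulants satisfy
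$$\Big|\kappa_r\Big(\sum_vY_v\Big)\Big|\le2^{r-1}r^{r-2}q(\delta+1)^{r-1}M^r.$$

**Lemma B.4** (Arratia, Goldstein and Gordon, 1989). Let $E_v$ be finitely many events with probabilities $p_v$. Suppose that $E_v$ is independent of the family indexed outside a set $\mathcal N_v\ni v$. Then
$$\Big|\mathbb P(\text{no }E_v\text{ occurs})-e^{-\sum_vp_v}\Big|\le\sum_v\sum_{u\in\mathcal N_v}p_up_v+\sum_v\sum_{u\in\mathcal N_v\setminus\{v\}}\mathbb P(E_u\cap E_v).$$

For $|h|\le1$, Lemma B.3 gives $|\kappa_r\{S_n(h)\}|\le r^{r-2}(8/n)^{r-1}$. Consequently, the condition
$$\mathbb ED=0,\qquad|\kappa_r(D)|\le r!\,(C_0/n)^{r-1}\quad(r\ge2) \tag{B.1}$$
holds for these U-statistics after centering, with a fixed $C_0$. By the same lemma, it holds for sums of $O(n)$ independent fair signs with weights $O(1/n)$. It also holds for differences of two independent variables of either kind. This covers every use of the next lemma, which is a form of Cramér's classical tilting argument.

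**Lemma B.5.** Let $D$ be bounded and satisfy (B.1). Put $\sigma^2=\operatorname{Var}(D)$, $\Lambda(\theta)=\log\mathbb Ee^{\theta D}$ and $I_D(t)=\sup_\theta\{\theta t-\Lambda(\theta)\}$. Suppose that $t\to0$ and $\sqrt n\,t\to\infty$, and fix $c_0>0$. The following hold uniformly in $D$.

(a) If $v\ge\max\{\sigma^2,c_0/n\}$, then $\mathbb P(D>t)\le\exp[-\{1+o(1)\}t^2/(2v)]$.

(b) If $\sigma^2\ge c_0/n$, then $I_D(t)\sim t^2/(2\sigma^2)$, $I_D'(t)\sim t/\sigma^2$, and
$$\mathbb P(D>t)\sim\mathbb P(D\ge t)\sim\frac{\sigma}{t\sqrt{2\pi}}\,e^{-I_D(t)}.$$

*Proof.* By (B.1), $\Lambda$ extends analytically to the disc $|z|\le n/(2C_0)$, where $|\Lambda'''(z)|\le C/n^2$. Thus $\Lambda(\theta)=\sigma^2\theta^2/2+O(|\theta|^3/n^2)$. Chernoff's bound with $\theta=t/v$ proves (a).

In (b), $\sigma^2\asymp1/n$. The equation $\Lambda'(\theta)=t$ has a solution $\theta\sim t/\sigma^2=o(n)$. This gives the assertions about $I_D(t)$ and $I_D'(t)=\theta$. Put $s^2=\Lambda''(\theta)\sim\sigma^2$.

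Under the law tilted by $e^{\theta D-\Lambda(\theta)}$, the characteristic function of $Y=(D-t)/s$ is
$$\exp\{-u^2/2+O(|u|^3/\sqrt n)\},\qquad|u|\le c\sqrt n.$$
For small $c$, it differs from $e^{-u^2/2}$ by at most $Cn^{-1/2}|u|^3e^{-u^2/4}$. Esseen's smoothing inequality puts $Y$ within Kolmogorov distance $O(n^{-1/2})$ of the standard normal law.

The function $y\mapsto e^{-\theta sy}\mathbb 1\{y>0\}$ has total variation $2$, and $\theta s\sim t/\sigma\to\infty$. Writing $\mathbb E_\theta$ for the tilted expectation, we get
$$e^{I_D(t)}\,\mathbb P(D>t)=\mathbb E_\theta\big(e^{-\theta sY}\mathbb 1\{Y>0\}\big)=\frac{1+o(1)}{\theta s\sqrt{2\pi}}+O(n^{-1/2}).$$
The last term is negligible because $\theta s=o(\sqrt n)$. The same argument applies to $\mathbb P(D\ge t)$. $\square$
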